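\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{How Many Sums Does It Take to Stop on the $m$th Last Success?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal rule for selecting the $m$th last success in independent Bernoulli trials is computed by a backward recursion on $m$ numbers. Derbazi's mean rule keeps only one. We determine the cost of keeping $d$ numbers, for every $1\le d<m$. If all success probabilities are at most $\delta\le1/2$, the smallest worst-case loss of a rule with $d$ continuously updated real registers has order
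\[
\delta^{\fl{3d/2}+2}\,m^{-\ce{d/2}-1/2},
\]
with constants depending on $d$ alone. The lower bound holds already for nonincreasing profiles and allows nonlinear updates. In particular, exact optimality requires $m$ such registers. The upper bound is attained by $d$ running sums, which for small $\delta$ are sums of explicit polynomials in the odds. For the Karamata-Stirling profile, with $\theta$ and $m$ fixed, these sums lose $O(n^{-\fl{3d/2}-2})$ over $n$ trials.
\end{abstract}

\section{Introduction}
In a last success problem, independent trials with known success probabilities $p_1,\dots,p_n$, called the \emph{success profile}, are observed in turn. The aim is to stop on a success that occupies a prescribed position from the end.

For the last success itself, the odds theorem of Bruss (2000) shows that one running sum determines the optimal rule. Bruss and Paindaveine (2000) solved the problem of the $m$th last success. Their rule compares the elementary symmetric polynomials of degrees $m$ and $m-1$ in the remaining odds, and the recursion for these polynomials carries $m$ numbers. Tamaki (2010) and Matsui and Ano (2017) obtained rules of the same kind for a range of positions. Derbazi (2024) returned to a single sum. Building on the results of Darroch (1964) and Samuels (1965) about the mode of the Poisson-binomial distribution, he proposed the \emph{mean rule}, which accepts a success once the remaining probabilities add up to less than $m$. On nonincreasing profiles bounded by $\delta$, it loses at most $\delta^2$ in winning probability. On the Karamata-Stirling profile $p_k=\theta/(\theta+k-1)$, it loses $O(n^{-2})$.

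We ask how far this trade of accuracy for simplicity can be improved. A natural attempt is to keep the first $d$ power sums of the remaining probabilities, or equivalently the first $d$ moments of the number of successes to come. Approximation of the Poisson-binomial distribution from its moments is well developed; see Barbour (1987), Roos (2000), Daskalakis and Papadimitriou (2015) and Papadatos (2023). For fixed $m$, it leads to a loss of $O(\delta^{d+1})$. However, a stopping rule needs only the sign of one difference of probabilities, and it turns out that $d$ numbers can be put to much better use.

We consider all rules that scan the profile backwards while continuously updating $d$ real registers. Let $\varepsilon_d(m,\delta)$ be the smallest worst-case loss of such a rule over profiles bounded by $\delta$. Our main result, Theorem~\ref{thm.main}, is that
\begin{equation}\label{eq.main}
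\varepsilon_d(m,\delta)\asymp\delta^{\fl{3d/2}+2}\,m^{-\ce{d/2}-1/2}\qquad(1\le d<m,\quad 0<\delta\le1/2),
\end{equation}
with constants depending only on $d$. The exponents of $\delta$ are $3,5,6,8,9,11,\dots$, until the loss drops to zero at $d=m$. The result has two parts:
\begin{enumerate}
\item For every rule with $d<m$ registers, we construct two nonincreasing profiles that it cannot distinguish at the first trial, although they call for opposite decisions. The wrong decision costs the amount in \eqref{eq.main}.
\item We construct $d$ running sums that attain this order. Nonlinear recursions therefore gain at most a constant factor over summation.
\end{enumerate}
We do not determine the best constants.

The lower bound starts from the Borsuk-Ulam theorem. Its use against continuous encodings is familiar from DeVore, Howard and Micchelli (1989), and Wagstaff et al.\ (2022) apply it to sum representations of symmetric functions. Completing two indistinguishable inputs by a common block is the Myhill-Nerode argument of automata theory. The difficulty specific to our problem is that both profiles must lie next to the optimal stopping boundary, on opposite sides of it. The exponent in \eqref{eq.main} measures how far this boundary bends. The upper bound uses orthogonality to make an error the product of two small quantities, as in Galerkin methods and Gaussian quadrature.

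Recent work on the Poisson-binomial mode includes Gnedin (2024) and Kleiner (2026). Yoshinaga and Kawase (2023) and Paindaveine (2026) study last success problems under a different restriction, namely that the probabilities are unknown. We are not aware of published lower bounds on the loss in terms of the number of registers.

Section~2 sets up the problem and treats rules based on moments. Section~3 constructs the sums of optimal order, and Section~4 proves the lower bound. Section~5 combines the two and draws consequences. Examples are given in Section~6.

\section{The Moment method}
Let $m\ge2$ and let $X_1,\dots,X_n$ be independent Bernoulli trials with success probabilities $p_k\in(0,1)$ and odds $r_k=p_k/(1-p_k)$. A rule wins if it stops at a success followed by exactly $m-1$ further successes. Write $s_j(k,n)$ for the probability of $j$ successes in trials $k,\dots,n$, and put
\[
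\lambda_k\coloneqq\sum_{j>k}p_j,\qquad \Delta_k\coloneqq s_m(k+1,n)-s_{m-1}(k+1,n).
\]
Conditioning on $X_k$ gives
\begin{align}
s_m(k+1,n)-s_m(k,n)&=p_k\Delta_k,\label{eq.step}\\
\Delta_{k-1}&=(1-p_k)\Delta_k+p_k\bigl[s_{m-1}(k+1,n)-s_{m-2}(k+1,n)\bigr].\nonumber
\end{align}
The Poisson-binomial distribution is unimodal, so the bracket is nonnegative when $\Delta_k>0$. Thus
\begin{equation}\label{eq.mono}
\Delta_k>0\implies\Delta_{k-1}\ge(1-p_k)\Delta_k.
\end{equation}
Let $V_k$ be the optimal winning probability for a player who starts at trial $k$. We use two classical results.

\begin{thm}[Bruss and Paindaveine (2000)]\label{thm.BP}
Let $k_m\coloneqq\min\{k\ge1:\Delta_k\le0\}$. Then $\Delta_k\le0$ for all $k\ge k_m$, it is optimal to accept the first success from trial $k_m$ onwards, and $V_k=s_m(\max(k,k_m),n)$.
\end{thm}

\begin{thm}[Samuels (1965); see also Theorem 6 in Derbazi (2024)]\label{thm.Sam}
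If $\lambda_k\ge m$, then $\Delta_k>0$. If $\lambda_k+\max_{j>k}p_j<m$, then $\Delta_k\le0$.
\end{thm}

The \emph{loss} of a rule on a profile is $V_1$ minus its winning probability.

\begin{defn}
Fix $m$ and $\delta$. A \emph{$d$-register rule} specifies, for each $n$, a vector $\zeta_n\in\R^d$ and continuous maps $U_{k,n}:\R^d\times(0,\delta]\to\R^d$. Its registers are
\[
\zeta_{k-1}=U_{k,n}(\zeta_k,p_k),\qquad k=n,\dots,2.
\]
Its decision at trial $k$ may be randomised and may depend in any way on $k$, $n$, $\zeta_k$, $p_1,\dots,p_k$ and $X_1,\dots,X_k$. It is a \emph{$d$-sum rule} if $\zeta_k=\sum_{j>k}f(p_j)$ for one continuous function $f$ with values in $\R^d$. We let $\varepsilon_d(m,\delta)$ be the infimum, over $d$-register rules, of the supremum of the loss over all $n$ and all profiles in $(0,\delta]^n$.
\end{defn}

Some regularity of the updates is needed, since otherwise one real number could encode the whole profile. The mean rule is a $1$-sum rule. The optimal rule is an $m$-register rule: the elementary symmetric polynomials $R_1,\dots,R_m$ in the remaining odds obey $R_j\mapsto R_j+r_kR_{j-1}$, with $R_0=1$, and $\Delta_k$ has the sign of $R_m-R_{m-1}$.

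From now on $1\le d<m$. Unless stated otherwise, the positive constants $c$, $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $d$. We abbreviate
\begin{equation}\label{eq.param}
q\coloneqq\ce{d/2},\qquad w\coloneqq\fl{d/2}+1,\qquad\beta\coloneqq\delta^dm^{1-q}.
\end{equation}
Then $\beta\le\delta^w\le\delta$, and the right-hand side of \eqref{eq.main} equals $\delta^{w+1}\beta m^{-3/2}$.

The next lemma converts a bound on wrong decisions into a bound on the loss.

\begin{lemma}\label{lem.loss}
Consider a profile bounded by $\delta\le1/2$ and a rule that stops at the first success in a given set of accepted indices. Call $k$ an \emph{error} if it is accepted and $\Delta_k>0$, or rejected and $\Delta_k\le0$. If every error satisfies $|\lambda_k-m|\le L\delta$ and $|\Delta_k|\le\eta$, then the loss is at most $C_L\delta\eta$, where $C_L$ depends only on $L$.
\end{lemma}
\begin{proof}
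Away from the errors, the rule takes an optimal action. By backward induction, its loss is at most the sum over errors of $p_k|V_{k+1}-s_{m-1}(k+1,n)|$. Theorem~\ref{thm.BP} and \eqref{eq.step} give
\[
V_{k+1}-s_{m-1}(k+1,n)=\Delta_k+\sum_{k<j<k_m}p_j\Delta_j.
\]
Let $k$ be an error and $k<j<k_m$. Then $\lambda_j\ge m-\delta$ by Theorem~\ref{thm.Sam}, so $p_{k+1}+\dots+p_j\le(L+1)\delta$. By \eqref{eq.mono} and the inequality $1-p\ge e^{-2p}$, we get $0<\Delta_j\le e^{L+1}\Delta_k$. The displayed quantity therefore has modulus at most $(1+(L+1)e^{L+1})\eta$. Finally, the success probabilities at the errors add up to at most $(2L+1)\delta$.
\end{proof}

Our benchmark is the following consequence of standard moment matching.

\begin{prop}\label{prop.mom}
For $0<\delta\le1/2$, there is a rule based on the sums $\sum_{j>k}p_j^i$, $1\le i\le d$, whose loss on profiles bounded by $\delta$ is $O(\delta^{d+1}m^{-q-1/2})$.
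\end{prop}
\begin{proof}
Accept $k$ if $\lambda_k<m$ and there is a finite family of probabilities in $(0,\delta]$, with the same $d$ power sums as $p_{k+1},\dots,p_n$, for which the analogue $\Delta^*$ of $\Delta_k$ is nonpositive. By Theorem~\ref{thm.Sam}, every $k$ with $\Delta_k\le0$ is accepted. At an error we thus have $m-\delta\le\lambda_k<m$ and $0<\Delta_k\le\Delta_k-\Delta^*$. By Lemma~\ref{lem.loss}, it suffices to show that $\Delta_k-\Delta^*=O(\delta^dm^{-q-1/2})$.

Put $y=e^{\ii t}-1$ and $\phi(t)=e^{-\ii mt}\prod_{j>k}(1+p_jy)$, so that $\Delta_k=-\frac1{2\pi}\int_{-\pi}^{\pi}y\phi(t)\,dt$. Starred symbols refer to the second family. For real $t$ we have $|1+py|^2=1-p(1-p)|y|^2$. Hence $|\phi|,|\phi^*|\le e^{-cmt^2}$ on $[-\pi,\pi]$.

On the complex disc $|t|\le1$ we have $\delta|y|\le(e-1)/2<1$. The logarithmic series shows that $\log\phi=O(m)$ there, and that $\log\phi-\log\phi^*$ is $O(m\delta^d)$ and vanishes at $0$ to order at least $d+1\ge2q$. For real $|t|\le1$, write $\log\phi=-A+\ii B$, where $A$ is even and $B$ is odd. By the Schwarz lemma,
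\[
B=O(|t|+m|t|^3),\qquad A-A^*=O(m\delta^dt^{2q}),\qquad B-B^*=O(m\delta^d|t|^{2q+1}).
\]
The real part of $-y\phi$ is $2\sin(t/2)e^{-A}\sin(B+t/2)$. The range $|t|\le1$ therefore contributes to $|\Delta_k-\Delta^*|$ at most
\[
Cm\delta^d\int_0^1\bigl(t^{2q+2}+mt^{2q+4}\bigr)e^{-cmt^2}dt=O(\delta^dm^{-q-1/2}).
\]
For $1\le|t|\le\pi$ we have $|\phi-\phi^*|\le Cm\delta^de^{-cm}$, which is small enough. Indeed, for $\delta>1/4$ this follows from the bound on each term. For $\delta\le1/4$, the estimate $\log\phi-\log\phi^*=O(m\delta^d)$ holds for all real $t$.
\end{proof}

\section{The Projection method}
In this section and the next, $\delta\le\delta_0$, where $\delta_0\le1/8$ is a sufficiently small constant depending only on $d$.

Put $y=z-1$ and $\pi_m=m^me^{-m}/m!\asymp m^{-1/2}$. For $G$ analytic at $z=0$, define
\[
\Lambda(G)\coloneqq\frac m{\pi_m}\,[z^m]\,(1-z)e^{my}G.
\]
The optimal decision is governed by this functional, because
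\begin{equation}\label{eq.Delta}
\Delta_k=\frac{\pi_m}m\Lambda(e^{H_k}),\qquad H_k\coloneqq\sum_{j>k}\log(1+p_jy)-my.
\end{equation}
Let $m^{\underline j}=m(m-1)\cdots(m-j+1)$ and $\mu_j=m^{\underline j}/m^j$. Direct computation gives
\begin{gather}
\Lambda(z^j)=m(\mu_j-\mu_{j+1})=j\mu_j,\qquad\Lambda(1)=0,\qquad\Lambda(y)=1,\label{eq.moments}\\
\Lambda(e^{hy})=he^{-h}\Bigl(1+\frac hm\Bigr)^{m-1},\qquad
\Lambda(ye^{hy})=e^{-h}\Bigl(1+\frac hm\Bigr)^{m-2}\Bigl(1-\frac{h^2}m\Bigr).\label{eq.poisson}
\end{gather}
In particular, $|\Lambda(e^{hy})|\asymp|h|$ and $\Lambda(ye^{hy})\ge c$ for real $|h|\le1$.

To obtain estimates that are uniform in $m$, we expand in the basis
\[
v_i\coloneqq m^{\fl{i/2}}y^i,\qquad i\ge0.
\]
For $G=\sum_ig_iv_i$ and $0\le\xi\le16m$, set
\[
\|G\|_\xi\coloneqq\sum_{k\ge0}\bigl(|g_{2k}|+4|g_{2k+1}|\bigr)\xi^k.
\]
We have $v_iv_j=v_{i+j}$ unless $i$ and $j$ are both odd, in which case $v_iv_j=v_{i+j}/m$. It follows that $\|FG\|_\xi\le\|F\|_\xi\|G\|_\xi$. A series with $\|G\|_{16m}<\infty$ converges absolutely for $|y|\le4$.

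\begin{lemma}\label{lem.norm}
With an absolute constant $C$, we have $|\Lambda(G)|\le C\sup_{0\le\xi\le16m}e^{-\xi/8}\|G\|_\xi$.
\end{lemma}
\begin{proof}
For $z=e^{\ii t}$ with $0\le t\le\pi$, put $\rho=m|y|^2$. Then $|y|=2\sin(t/2)\ge2t/\pi$, and Cauchy's formula reads
\[
\Lambda(v_i)=-\frac{m^{1+\fl{i/2}}}{\pi\,\pi_m}\int_0^\pi|y|^{i+1}e^{-\rho/2}\cos\Bigl(\frac{(i+1)(\pi+t)}2+m(\sin t-t)\Bigr)dt.
\]
For $i=2k+1$, bound the cosine by $1$. For $i=2k$, its modulus is at most $(2k+1)t/2+mt^3/6\le C2^k(1+\rho)|y|$. In both cases,
\[
|\Lambda(v_i)|\le C\sqrt m\int_0^\pi(1+\rho)^2(2\rho)^ke^{-\rho/2}dt.
\]
Multiply by $|g_i|$, sum over $i$, and take $\xi=2\rho\le8m$. The assertion follows because $\sqrt m\int_0^\pi(1+\rho)^2e^{-\rho/4}dt$ is bounded.
\end{proof}

We write $G=\cO(a)$ if $\|G\|_\xi\le Ca(1+\xi)^Ce^{C\delta\xi}$ for $0\le\xi\le16m$. We call $H$ \emph{tame} if $\|H\|_\xi\le C(1+\delta\xi)$ on that range. Submultiplicativity and Lemma~\ref{lem.norm} give the following rules, which we use a bounded number of times.
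\begin{itemize}
\item[\rm(a)] $\cO(a)\,\cO(b)=\cO(ab)$ and $\Lambda(\cO(a))=O(a)$.
\item[\rm(b)] If $H$ is tame and $H=\cO(a)$, then $e^H-\sum_{j<l}H^j/j!=\cO(a^l)$ for each fixed $l\ge0$.
\end{itemize}
Let $G_{>l}$ denote the part of $G$ of degree greater than $l$ in $y$. For fixed $l\ge1$ and $p\le1/8$, summing a geometric series gives
\begin{equation}\label{eq.tail}
\|(\log(1+py))_{>l}\|_\xi\le Cp^{l+1}(\xi/m)^{\ce{l/2}}.
\end{equation}
Since $\xi\le16m$, we obtain two further rules.
\begin{itemize}
\item[\rm(c)] If $p_j\le\delta$ and $\sum_jp_j=O(m)$, then $(\sum_j\log(1+p_jy))_{>l}$ is tame and is $\cO(\delta^lm^{1-\ce{l/2}})$. For $l=d$ this is $\cO(\beta)$.
\item[\rm(d)] A combination of $v_0,\dots,v_{d+1}$ with coefficients $O(\beta)$ is tame, as its norm is at most $C\beta(1+\xi)^q\le C\delta(1+\xi)$.
\end{itemize}

Let $\cP_l$ be the space of real polynomials of degree at most $l$. Both the upper and the lower bound depend on the nondegeneracy of the indefinite form $\Lambda(FG)$ on these spaces.

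\begin{lemma}\label{lem.gram}
For $2\le l\le m+1$, the matrix $\Gamma_l=(\Lambda(v_iv_j))_{0\le i,j<l}$ satisfies $|\det\Gamma_l|\ge1$. The entries of $\Gamma_l$ and $\Gamma_l^{-1}$ are bounded in terms of $l$ alone.
\end{lemma}
\begin{proof}
Let $D_l=\det(\mu_{i+j})_{0\le i,j<l}$. The identity $m^{\underline{i+j}}=m^{\underline i}(m-i)^{\underline j}$ reduces $D_l$ to a Vandermonde determinant, and
\[
|D_l|=m^{-l(l-1)}\prod_{i<l}i!\,m^{\underline i}\ge m^{-l(l-1)/2}.
\]
Here we used $i!\,m^{\underline i}=\prod_{k=1}^ik(m-k+1)\ge m^i$. Consider the monic polynomial
\[
P_l(z)=\sum_{k=0}^l(-1)^{l-k}\binom lk(m-k)^{\underline{l-k}}\,m^{k-l}z^k,
\]
which is of the Bessel type studied by Krall and Frink (1949). The linear functional $z^j\mapsto\mu_j$ sends $z^jP_l$ to
\[
m^{-l-j}m^{\underline l}\sum_{k=0}^l(-1)^{l-k}\binom lk(m-k)^{\underline j},
\]
and this vanishes for $j<l$. Thus the matrix $(\mu_{i+j+1})$ is the product of $(\mu_{i+j})$ and the companion matrix of $P_l$. By \eqref{eq.moments},
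\[
\det\bigl(\Lambda(z^{i+j})\bigr)_{0\le i,j<l}=D_lJ_l,\qquad J_l\coloneqq m^lP_l(1).
\]
Passing from the basis $z^i$ to $y^i$ preserves the determinant. Passing on to $v_i$ multiplies it by $m^{l(l-1)/2-\fl{l/2}}$. So it suffices to prove that $J_l\ge m^{\fl{l/2}}$.

The definition gives $J_{m+1}=m^{m+1}$. For $l\le m$ it gives
\[
J_l=\frac1{(m-l)!}\int_0^\infty Y(t)^l\,t^me^{-t}dt,\qquad Y(t)=\frac mt-1.
\]
Since $(t^me^{-t})'=Yt^me^{-t}$ and $Y'=-(1+Y)^2/m$, integration by parts yields
\[
J_{l+1}=2lJ_l+l(m-l+1)J_{l-1},\qquad1\le l<m.
\]
The first values are $J_0=1$, $J_1=0$, $J_2=m$ and $J_3=4m$. All terms are nonnegative, so $J_{l+1}\ge mJ_{l-1}$, and the required bound follows. The last assertion is a consequence of Lemma~\ref{lem.norm} and Cramer's rule.
\end{proof}

By Lemma~\ref{lem.gram}, for each $G$ there is a unique $P\in\cP_d$ with $\Lambda(Q(G-P))=0$ for all $Q\in\cP_d$. Let $TG$ be $P$ with its constant term in $y$ removed. The linear map $T$ annihilates constants and fixes $v_1,\dots,v_d$. If $G=\cO(a)$, then the coefficients of $TG$ in the basis $(v_i)$ are $O(a)$. Moreover,
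\begin{equation}\label{eq.orth}
\Lambda\bigl(Q\,(TG-G)\bigr)=0\qquad\text{whenever }Q\in\cP_d\text{ and }\Lambda(Q)=0.
\end{equation}
Define the summands $f_i$ and the running sums $S_i$ by
\begin{equation}\label{eq.sums}
T\log(1+py)=\sum_{i=1}^df_i(p)y^i,\qquad S_i(k)\coloneqq\sum_{j>k}f_i(p_j).
\end{equation}
With $r=p/(1-p)$ we have $\log(1+py)=\log(1-p)+\log(1+rz)$, and $\Lambda$ ignores powers of $z$ above the $m$th. Hence each $f_i$ is a polynomial of degree at most $m$ in the odds, depending only on $m$ and $d$. The sums determine $TH_k=\sum_iS_i(k)y^i-my$, which we use in place of $H_k$ in \eqref{eq.Delta}.

\begin{thm}[Keep $d$ Sums and Stop]\label{thm.upper}
Let $1\le d<m$. Consider the \emph{projection rule}, which stops at the first success whose index $k$ satisfies
\[
S_1(k)<m-\tfrac12,\qquad\text{or}\qquad|S_1(k)-m|\le\tfrac12\ \text{ and }\ \Lambda(e^{TH_k})\le0.
\]
On every profile bounded by $\delta\le\delta_0(d)$, this is a threshold policy and its loss is
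\[
O\bigl(\delta^{\fl{3d/2}+2}m^{-\ce{d/2}-1/2}\bigr).
\]
\end{thm}
\begin{proof}
By \eqref{eq.tail} with $l=1$, we have $T\log(1+py)=py+\cO(p^2/m)$ and $f_1(p)=p(1+O(\delta/m))$. So $S_1(k)$ decreases in $k$ and equals $\lambda_k(1+O(\delta/m))$. By Theorem~\ref{thm.Sam}, there is no error with $|S_1(k)-m|>1/2$.

Let $|S_1(k)-m|\le1/2$, and write $H=H_k$ and $h=\lambda_k-m$. Then $|h|\le1$. By (c) and (d), both $H$ and
\[
E\coloneqq TH-H=T(H_{>d})-H_{>d}
\]
are tame, with $H=hy+\cO(\delta)$ and $E=\cO(\beta)$. If $k-1$ lies in the same range, then \eqref{eq.poisson} gives
\[
\Lambda(e^{TH_{k-1}})-\Lambda(e^{TH_k})=p_k\bigl(\Lambda(ye^{hy})+O(\delta)\bigr)>0.
\]
This proves that the rule is a threshold policy.

Now suppose that $k$ is an error. One of $\Lambda(e^H)$ and $\Lambda(e^{H+E})$ is positive and the other is not, so
\begin{equation}\label{eq.err}
|\Lambda(e^H)|\le|\Lambda(e^{H+E})-\Lambda(e^H)|=|\Lambda(e^HE)|+O(\beta^2).
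\end{equation}
In particular $\Lambda(e^H)=O(\beta)$. As $\Lambda(e^H)=\Lambda(e^{hy})+O(\delta)$, we infer that $h=O(\delta)$.

We next approximate $e^H$ by a polynomial to which \eqref{eq.orth} applies. By (c),
\[
H=\sum_{i=1}^wh_iv_i+\cO(\delta^w),\qquad h_i=O\bigl(\delta^{\max(1,i-1)}\bigr).
\]
Expand $e^H$ by (b), with remainder $\cO(\delta^w)$. Give the factor $h_iv_i$ the order $\max(1,i-1)$, which is at least half its degree. Products of total order at least $w$ are $\cO(\delta^w)$. The other products have degree at most $2(w-1)\le d$. Hence
\[
e^H=Q+\cO(\delta^w)\qquad\text{for some }Q\in\cP_d.
\]
Here $\Lambda(Q)=O(\beta+\delta^w)=O(\delta^w)$. After replacing $Q$ by $Q-\Lambda(Q)y$, we may assume that $\Lambda(Q)=0$. By \eqref{eq.orth},
\[
\Lambda(e^HE)=\Lambda\bigl((e^H-Q)E\bigr)=O(\delta^w\beta).
\]
Together with \eqref{eq.err} and \eqref{eq.Delta}, this gives $\Delta_k=O(\delta^w\beta m^{-3/2})$. Since also $\lambda_k-m=O(\delta)$, Lemma~\ref{lem.loss} bounds the loss by $O(\delta^{w+1}\beta m^{-3/2})$.
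\end{proof}

\section{The Topological method}
We now show that no $d$-register rule does better. The first lemma says that any perturbation of the first $d+1$ power sums can be detected somewhere on the stopping boundary, at the price of a factor $\delta^w$. It is enough to move along the boundary using the second and third power sums, because every integer $l\ge2$ is a sum of twos and threes.

\begin{lemma}\label{lem.detect}
Fix $c_0>0$. Let $K=\sum_{i=1}^{d+1}\omega_iv_i$, where $\omega\in\R^{d+1}$ is a unit vector. Let $\widetilde K=K+\cO(\delta)$ and $G_0=1+\cO(\delta)$ have real coefficients. For small $\delta$, there are real numbers $\alpha=O(\delta)$, $|a|\le c_0\delta$ and $|b|\le c_0\delta^2$ such that $G=G_0\exp(\alpha v_1+av_2+bv_3)$ satisfies
\[
\Lambda(G)=0,\qquad|\Lambda(\widetilde KG)|\ge c\,\delta^w.
\]
All constants depend only on $d$, $c_0$ and the constants in the hypotheses.
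\end{lemma}
\begin{proof}
For real $|\alpha|\le1$ we have $\Lambda(G_0e^{\alpha y})=\Lambda(e^{\alpha y})+O(\delta)$. By \eqref{eq.poisson}, this vanishes at some $\alpha=O(\delta)$. Absorbing that factor into $G_0$, we may assume that $\Lambda(G_0)=0$.

For complex $|\alpha|,|a|,|b|\le1/100$, the series $W=\exp(\alpha v_1+av_2+bv_3)$ satisfies $\|W\|_\xi\le2e^{\xi/20}$. By Lemma~\ref{lem.norm}, $\Lambda(G_0W)$ and $\Lambda(\widetilde KG_0W)$ are holomorphic and $O(1)$ on this polydisc. The first vanishes at the origin, where its derivative in $\alpha$ is $1+O(\delta)$. Cauchy's estimates and the implicit function theorem give a holomorphic solution $\alpha(a,b)$ of $\Lambda(G_0W)=0$ on a bidisc whose radius is independent of $m$ and $\delta$. This solution is $O(|a|+|b|)$ and is real for real $a,b$. Substitute it and expand:
\[
W=\sum_{i,j\ge0}Q_{ij}\,a^ib^j,\qquad g(a,b)\coloneqq\Lambda(\widetilde KG_0W)=\sum_{i,j\ge0}g_{ij}\,a^ib^j.
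\]
For bounded $i,j$, the polynomial $Q_{ij}$ has coefficients $O(1)$ in the basis $(v_l)$. It equals $v_2^iv_3^j/(i!\,j!)$ plus terms of degree less than $2i+3j$. Indeed, each factor $\alpha(a,b)v_1$ uses up at least one $a$ or $b$ and adds only one to the degree.

For each $l\in\{0,2,3,\dots,d+1\}$, select the pair $(i,j)$ with $j\in\{0,1\}$ and $2i+3j=l$. The leading term of $Q_{ij}$ is then $v_l/i!$, and
\begin{equation}\label{eq.weight}
i+2j=\ce{l/2}\le w.
\end{equation}
The selected $Q_{ij}$, together with $v_1$, form a basis of $\cP_{d+1}$. The transition matrix to $(v_l)$ is triangular, and both it and its inverse are bounded.

Since $\Lambda(G_0W)$ vanishes identically, $\Lambda(G_0Q_{ij})=0$ and hence $\Lambda(Q_{ij})=O(\delta)$. Put $\kappa=\Lambda(Kv_1)=O(1)$. For the selected pairs,
\[
\Lambda\bigl((K-\kappa)Q_{ij}\bigr)=g_{ij}+O(\delta),\qquad\text{while}\qquad\Lambda\bigl((K-\kappa)v_1\bigr)=0.
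\]
The coefficient vector of $K-\kappa$ has length at least $1$. By Lemma~\ref{lem.gram} with $l=d+2\le m+1$, its pairing with some element of our basis has modulus at least $c$. Thus $|g_{ij}|\ge c/2$ for some selected pair.

Finally, for real $|a'|,|b'|\le c_0$, Cauchy's estimates give
\[
g(\delta a',\delta^2b')=\sum_{i+2j\le w}g_{ij}\,\delta^{i+2j}(a')^i(b')^j+O(\delta^{w+1}).
\]
By \eqref{eq.weight}, the polynomial on the right has a coefficient of modulus at least $c\delta^w/2$. All norms on polynomials of bounded degree are equivalent, so its maximum modulus on the square is at least a constant times $\delta^w$. For small $\delta$ this dominates the remainder.
\end{proof}

The next lemma realises such perturbations by actual trials. A \emph{block} is a finite nonincreasing list $\mathsf A$ of success probabilities, and we write $\mathcal L(\mathsf A)=\sum_{p\in\mathsf A}\log(1+py)$.

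\begin{lemma}\label{lem.blocks}
There is $c_0\in(0,1]$, depending only on $d$, with the following property. For $x\in\R^{d+2}$ in the box
\begin{equation}\label{eq.box}
|x_i|\le c_0\,\delta^{i-1}m^{1-\fl{i/2}},\qquad1\le i\le d+2,
\end{equation}
there are blocks $\mathsf A(x)$, with entries in $(\delta/2,\delta)$, and $\mathsf B(x)$, with entries in $(0,\delta/2)$, such that:
\begin{itemize}
\item[\rm(i)] their lengths do not depend on $x$, and their entries are continuous in $x$;
\item[\rm(ii)] $\mathcal L(\mathsf A(0))+\mathcal L(\mathsf B(0))-my$ is tame and is $\cO(\delta)$;
\item[\rm(iii)] $\mathcal L(\mathsf A(x))-\mathcal L(\mathsf A(0))-\sum_ix_iv_i$ is tame and is $\cO(\delta\beta)$, and likewise for $\mathsf B$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $d+2$ distinct nodes in $(1/2,1)$ for $\mathsf A$, and $d+2$ distinct nodes in $(0,1/2)$ for $\mathsf B$. Let $\sigma$ be the sum of all these nodes and let $N=\fl{m/(\sigma\delta)}$, so that $N\delta\asymp m$. To nodes $\tau_1>\dots>\tau_{d+2}$ associate the block with $N$ copies of each $\delta\tau_l$. The fixed nodes define $\mathsf A(0)$ and $\mathsf B(0)$. Their entries add up to $m+O(\delta)$, and (c) with $l=1$ gives (ii).

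The coefficient of $v_i$ in $\mathcal L$ of such a block is
\[
\frac{(-1)^{i-1}}i\,N\delta^im^{-\fl{i/2}}\sum_l\tau_l^i.
\]
The map $\tau\mapsto(\sum_l\tau_l^i)_{i\le d+2}$ has a nonzero Jacobian of Vandermonde type at the fixed nodes. It has a continuous local inverse, which does not involve $m$ or $\delta$. For small $c_0$, we can therefore move the nodes continuously, preserving their order and their interval, so that the first $d+2$ coefficients change by any $x$ in \eqref{eq.box}. The remaining terms are tame and $\cO(\delta\beta)$, by (c) with $l=d+2$.
\end{proof}

\begin{thm}[Lower Bound]\label{thm.lower}
Let $1\le d<m$ and $\delta\le\delta_0(d)$. For every $d$-register rule, there is a nonincreasing profile bounded by $\delta$ on which the loss is at least
\[
c\,\delta^{\fl{3d/2}+2}m^{-\ce{d/2}-1/2}.
\]
\end{thm}
\begin{proof}
We use the concatenated profiles $(\delta,\mathsf A(x),\mathsf B(x'))$. They are nonincreasing and have a common length $n$.

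\smallskip\noindent\emph{Step 1: two endings with the same registers.}
For $\omega$ on the unit sphere of $\R^{d+1}$, the vector $c_0\beta(\omega,0)$ lies in the box \eqref{eq.box}. The content of the registers after the scan of the final block $\mathsf B(c_0\beta(\omega,0))$ is a continuous function of $\omega$ with values in $\R^d$. By the Borsuk-Ulam theorem, it takes the same value at two antipodal points $\pm\omega$. Call the corresponding blocks $\mathsf B^\pm$. For every $x$, the two profiles $(\delta,\mathsf A(x),\mathsf B^\pm)$ produce the same $\zeta_1$. The rule thus accepts a success at the first trial with the same probability in both.

Let $G^\pm(x)$ be the series $e^{H_1}$ for these profiles, and put $K=\sum_{i=1}^{d+1}\omega_iv_i$. By Lemma~\ref{lem.blocks} and (d), the difference $\mathcal L(\mathsf B^+)-\mathcal L(\mathsf B^-)$ is tame and equals $2c_0\beta K+\cO(\delta\beta)$. Since $\beta\le\delta$, rule (b) gives
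\begin{equation}\label{eq.diff}
G^+(x)-G^-(x)=2c_0\beta\,\widetilde K\,G^-(x),\qquad\widetilde K=K+\cO(\delta),
\end{equation}
where $\widetilde K$ does not depend on $x$. Also $G^-(0)=1+\cO(\delta)$.

\smallskip\noindent\emph{Step 2: a common beginning that detects the difference.}
Apply Lemma~\ref{lem.detect} with $G_0=G^-(0)$. We obtain $\alpha,a,b$ and $G=1+\cO(\delta)$ such that
\[
\Lambda(G)=0,\qquad c\delta^w\le\gamma\le C,\qquad\text{where }\gamma\coloneqq|\Lambda(\widetilde KG)|.
\]

\smallskip\noindent\emph{Step 3: opposite sides of the boundary.}
For $|u|\le c_0$, the vector $x(u)=(\alpha+u,a,b,0,\dots,0)$ lies in \eqref{eq.box}. Lemma~\ref{lem.blocks}(iii) gives
\[
G^-(x(u))=G\cdot\bigl(1+uy+\cO(u^2+\delta\beta)\bigr).
\]
By this and \eqref{eq.diff}, the continuous functions $\psi^\pm(u)=\Lambda(G^\pm(x(u)))$ satisfy
\begin{align}
\psi^-(u)&=u+O(\delta|u|+u^2+\delta\beta),\nonumber\\
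\psi^+(u)-\psi^-(u)&=2c_0\beta\bigl[\Lambda(\widetilde KG)+O(|u|+\delta\beta)\bigr].\label{eq.gap}
\end{align}
Hence $\psi^+(u)+\psi^-(u)=2u+O(\delta|u|+u^2+\beta(\delta+\gamma))$. By the intermediate value theorem, this sum vanishes at some $u=O(\beta(\delta+\gamma))$. As $\beta\le\delta$ and $\beta\le\delta^w=O(\gamma)$, we have $|u|+\delta\beta=O(\delta\gamma)$. For small $\delta$, \eqref{eq.gap} then yields
\[
\psi^+(u)=-\psi^-(u),\qquad|\psi^\pm(u)|\ge c_0\beta\gamma/2.
\]
By \eqref{eq.Delta}, the two profiles with $x=x(u)$ have values of $\Delta_1$ that are opposite in sign and of modulus at least $c\beta\gamma m^{-3/2}$.

\smallskip\noindent\emph{Step 4: the loss.}
Suppose that the first trial is a success, which has probability $\delta$. Accepting it wins with probability $s_{m-1}(2,n)$. In the profile with $\Delta_1>0$ we have $V_2\ge s_m(2,n)$, so accepting costs at least $\Delta_1$. In the other profile, $V_2=s_m(2,n)$ by Theorem~\ref{thm.BP}, so rejecting costs at least $|\Delta_1|$. By Step~1, in one of the two profiles the rule makes the wrong choice with conditional probability at least $1/2$. Its loss there is at least
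\begin{equation}\label{eq.final}
c\,\delta\beta\gamma\,m^{-3/2}.
\end{equation}
The theorem follows from $\gamma\ge c\delta^w$ and \eqref{eq.param}.
\end{proof}

\section{Asymptotics}
The two bounds combine into our main result.

\begin{thm}[The Price of $d$ Registers]\label{thm.main}
For each $d\ge1$ there are positive constants $c_d$ and $C_d$ such that, for all $m>d$ and $0<\delta\le1/2$,
\[
c_d\,\delta^{\fl{3d/2}+2}m^{-\ce{d/2}-1/2}\le\varepsilon_d(m,\delta)\le C_d\,\delta^{\fl{3d/2}+2}m^{-\ce{d/2}-1/2}.
\]
The same bounds hold if the profiles are required to be nonincreasing, if the rules are required to be $d$-sum rules, or both. For $d\ge m$, we have $\varepsilon_d(m,\delta)=0$.
\end{thm}
\begin{proof}
For $\delta\le\delta_0$, apply Theorems~\ref{thm.upper} and~\ref{thm.lower}. For $\delta_0<\delta\le1/2$, powers of $\delta$ can be absorbed into the constants. The upper bound is then Proposition~\ref{prop.mom}, and the lower bound follows by restricting the rule to profiles bounded by $\delta_0$. For $d\ge m$, use the rule of Bruss and Paindaveine.
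\end{proof}

Thus no continuous backward recursion with fewer than $m$ registers gives an optimal rule for all profiles, even among nonincreasing profiles with arbitrarily small probabilities. The next corollary shows that the gain over the moment method comes from the choice of sums.

\begin{cor}\label{cor.mom}
Let $1\le d<m$ and $0<\delta\le1/2$. Suppose that $d\le3$, or that $m$ is sufficiently large in terms of $d$. Among rules whose registers are $\sum_{j>k}p_j^i$, $1\le i\le d$, the smallest worst-case loss has order $\delta^{d+1}m^{-\ce{d/2}-1/2}$. This remains true on nonincreasing profiles.
\end{cor}
\begin{proof}
The upper bound is Proposition~\ref{prop.mom}. For the lower bound we may assume, as above, that $\delta$ is small. Put $\ell_i=\Lambda(v_i)$. Applying $[z^m]zF'=m[z^m]F$ to $F=y^ie^{my}$ gives $m\Lambda(y^i)=-i\,(\Lambda(y^{i-1})+\Lambda(y^{i-2}))$ for $i\ge2$. Hence $\ell_0=0$, $\ell_1=1$ and
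\[
\ell_{2k}=-2k(\ell_{2k-1}+\ell_{2k-2}),\qquad\ell_{2k+1}=-(2k+1)(\ell_{2k-1}+\ell_{2k}/m).
\]
In particular $\ell_2=-2$, $\ell_3=-3+6/m$ and $\ell_4=20-24/m$. By induction on $k\ge1$, the limits of $\ell_{2k}$ and $\ell_{2k+1}$ as $m\to\infty$ have sign $(-1)^k$ and modulus at least $2$. Under either hypothesis, therefore, $|\ell_{d+1}|\ge1$.

In Step~1 of the proof of Theorem~\ref{thm.lower}, take $\omega=(0,\dots,0,1)$. By the construction in Lemma~\ref{lem.blocks}, the blocks $\mathsf B^\pm$ have the same first $d$ power sums. In Step~2, take $a=b=0$ and choose $\alpha=O(\delta)$ with $\Lambda(G)=0$, as at the start of the proof of Lemma~\ref{lem.detect}. Then $\gamma=|\ell_{d+1}|+O(\delta)\ge1/2$. Steps~3 and~4 are unchanged, and \eqref{eq.final} gives the assertion.
\end{proof}

For $d=1$, this shows that the exponent in Derbazi's bound $\delta^2$ cannot be raised by any other use of the sum of the probabilities. We turn to his principal example.

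\begin{cor}\label{cor.KS}
Fix $\theta>0$ and $1\le d<m$. On the profile $p_k=\theta/(\theta+k-1)$, $1\le k\le n$, the projection rule loses $O(n^{-\fl{3d/2}-2})$, with a constant depending on $\theta$ and $m$.
\end{cor}
\begin{proof}
The value $p_1=1$ enters none of the sums $S_i(k)$, $k\ge1$. Let $k_0=\fl{ne^{-(m+2)/\theta}}$. Then $p_k=O(1/n)$ for $k\ge k_0$, and both $\lambda_{k_0}$ and $S_1(k_0)$ tend to $m+2$. Since $f_1(p_j)\sim\theta/j$, only finitely many of these terms are negative, and their series diverges. For large $n$ it follows that $S_1(k)\ge S_1(k_0)>m+1/2$ for all $k\le k_0$. Both the projection rule and the optimal rule then reject every trial up to $k_0$. Apply Theorem~\ref{thm.upper} to the remaining trials, with $\delta=p_{k_0}$.
\end{proof}

Corollary~\ref{cor.KS} is an upper bound only. The lower bound of Theorem~\ref{thm.main} concerns the worst profile for a given rule.

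\section{Examples}
Table~\ref{tab} lists the first exponents. Before $d$ reaches $m$, an additional register gains a factor $\delta^2$ when it makes the count even, and a factor $\delta/m$ when it makes the count odd.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Number of registers $d$&1&2&3&4&5&6\\
\midrule
Exponent of $\delta$, moment method (Proposition~\ref{prop.mom})&2&3&4&5&6&7\\
Exponent of $\delta$, best possible (Theorem~\ref{thm.main})&3&5&6&8&9&11\\
Exponent of $1/m$, in both&$3/2$&$3/2$&$5/2$&$5/2$&$7/2$&$7/2$\\
\bottomrule
\end{tabular}
\caption{Exponents in the worst-case loss for $m>d$ and $\delta\le1/2$.}\label{tab}
\end{table}

The sums are easy to write down. By \eqref{eq.orth} and Lemma~\ref{lem.gram}, the functions $f_1,\dots,f_d$ span the same space as the functions $\Lambda(Q\log(1+rz))$, where $Q\in\cP_d$ and $\Lambda(Q)=0$.

Take the third last success and two sums. By \eqref{eq.moments}, $\Lambda$ has the values $0,1,4/3,2/3$ on $1,z,z^2,z^3$ and vanishes on higher powers. The choices $Q=1$ and $Q=z^2-\frac43z$ show that the projection rule needs only
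\[
\sum_{j>k}\Bigl(r_j-\tfrac23r_j^2+\tfrac29r_j^3\Bigr)\qquad\text{and}\qquad\sum_{j>k}\Bigl(r_j-\tfrac25r_j^2\Bigr).
\]
As $\delta\to0$, its worst-case loss has order $\delta^5$, and no rule with two registers has a smaller order. The best rule based on the mean and variance of the remaining number of successes has worst-case loss of order $\delta^3$. On the Karamata-Stirling profile, the two sums above lose $O(n^{-5})$.

\end{document}
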